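\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Sharp Regularization Threshold for the Cubic Newton Method in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study examines how the worst-case behavior of the cubic regularized Newton method for non-convex vector optimization depends on a constant regularization parameter $M$. The $p$ objectives are ordered componentwise, have $L$-Lipschitz Hessians, and start within $\Delta$ of their infima. For $M=(1+\delta)L$ with $0\le\delta\le1$, the least Pareto criticality measure among $k$ iterates is shown to be at most $6L^{1/3}(p\Delta)^{2/3}k^{-1/2}(1+\delta k)^{-1/6}$. For every such $\delta$ and every $k$, a problem with three objectives and a fixed number of variables attains this bound up to an absolute constant. Thus, at $M=L$, the worst-case rate for three or more objectives is $k^{-1/2}$, and not the rate $k^{-2/3}$ that is known for one objective and was recently claimed for several. Further, for every $M<L$, full steps can cycle through non-critical points of a bi-objective problem. In addition, for $M=2L/3$, a strictly descending run of Ghosh's algorithm with exactly two limit points is constructed. This answers a question on the connectedness of the limit set in the negative.
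\end{abstract}

\section{Introduction}
This article concerns the unconstrained vector optimization problem
\begin{equation}\tag{VOP}\label{vop}
\min_{x\in\R^n} f(x):=(f_1(x),f_2(x),\ldots,f_p(x))^\top
\end{equation}
with the ordering cone $\R^p_+$. The components of $f$ have $L$-Lipschitz Hessians and need not be convex. The cubic regularized Newton method minimizes, at each iterate, the largest of the quadratic Taylor increments of the objectives plus $\frac M6\|d\|^3$, and then takes the full step $d$. We ask how small $M$ may be, and what rate is guaranteed near the least admissible value.

\subsection{Literature survey of regularized methods}
For one objective, Nesterov and Polyak \cite{NP} proved that the least gradient norm among $k$ iterates is $O(k^{-2/3})$. Their bound is uniform over $M\in[L,2L]$, and their estimates give the same rate for any fixed $M>2L/3$. Cartis et al.\ \cite{CGT} showed that the exponent is sharp for cubic regularization, and Carmon et al.\ \cite{CDHS} proved it optimal for second-order methods in high dimension. Rubbens et al.\ \cite{RBHG} obtained a tight descent lemma for one objective in one variable.

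For several objectives, the steepest descent method of Fliege and Svaiter \cite{FS} has the rate $O(k^{-1/2})$ \cite{FVV}. Calder\'on et al.\ \cite{CDM} and Gon\c calves et al.\ \cite{GGM} reached the complexity of scalar cubic regularization by increasing the parameter until a sufficient-decrease condition holds. For composite problems, including min-max problems, Nabou and Necoara \cite{NN} require $M>L$. These analyses rest on a decrease of $\frac{M-L}{6}\|d\|^3$ per step. For $M=(1+\delta)L$ with $0<\delta\le1$, that decrease yields $O(\delta^{-2/3}k^{-2/3})$, and it yields nothing for $\delta=0$.

Ghosh \cite{G} proposed to carry over the scalar theory without such a margin. That article gives a full-step scheme with $M\ge L$, and an algorithm (Algorithm 1) that chooses $M\in[L_0,2L]$ by a Nesterov--Polyak-type acceptance test. It claims the rate $O(k^{-2/3})$ for the algorithm (Theorem 3.4) and derives descent from $M\ge2L/3$ (Theorem 3.5). It also asks whether the set of limit points is then connected.

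\subsection{Motivation}
For $p=1$, a global minimizer $d$ of the model has model value at most $-\frac M{12}\|d\|^3$ \cite{NP}. Hence, a long step is always a productive one. A vector analogue of this inequality is the basis of \cite[Lemma 3.2]{G}. However, a maximum of several models can have a distant global minimizer with value zero.

This observation alone does not settle the rate at $M=L$. A long step is then unproductive only if Taylor's inequality is almost an equality along it, with the global constant $L$. A slow run needs arbitrarily many such steps in succession, on functions that are bounded below. Constructing such functions is the main difficulty here.

\subsection{Work done}
We study the method with a constant parameter $M$ and globally minimized models. Let $\Delta$ bound the initial gap of every objective. The main result is that, for fixed $p\ge3$ and all $n$ above an absolute constant, the worst-case criticality measure after $k$ steps is of the exact order
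\[
\frac{L^{1/3}\Delta^{2/3}}{k^{1/2}\,(1+\delta k)^{1/6}},\qquad M=(1+\delta)L,\quad 0\le\delta\le1 .
\]
So the factor $\delta^{-2/3}$ improves to $\delta^{-1/6}$ and no further, and the rate at $M=L$ is that of steepest descent. The slow runs pass the acceptance test of \cite{G}. As usual for complexity lower bounds, the problem depends on $k$.

The next section collects the notations and two elementary lemmas. Section \ref{sec3} proves the upper bound for every $p$ and the lower bound for $p\ge3$. Section \ref{sec4} gives bi-objective examples of a cycle for every $M<L$ and of a disconnected limit set. Section \ref{sec5} contains final remarks. No result of \cite{G} is used in the proofs.

\section{Preliminaries}
The following notations are used throughout.
\begin{itemize}
\item Norms are Euclidean or induced by the Euclidean norm. The vector of ones is $\one$.
\item $D^l\varphi(x)[u]^l$ is the $l$-th derivative of $\varphi$ at $x$ in the direction $u$, and
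\[\mathcal T_\varphi(x,d):=\la\nabla\varphi(x),d\ra+\tfrac12 d^\top\nabla^2\varphi(x)d.\]
\item The model is $q_M(x,d):=\max_i\mathcal T_{f_i}(x,d)+\frac M6\|d\|^3$. A global minimizer of $q_M(x,\cdot)$ is denoted by $d_M(x)$, and the minimum value by $\beta_M(x)\le0$.
\item $\chi:\R\to[0,1]$ is a fixed smooth function that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$.
\item A \emph{truncation} of a quadratic polynomial $P$ is $P(y)\chi(\|y\|^2/A^2)$ with $A$ large. It has compact support, equals $P$ for $\|y\|\le A$, and has third derivatives of size $O(1/A)$.
\end{itemize}

\begin{definition}[Criticality measure \cite{FS,GGM}]
Let $\sigma(x)$ be the distance from the origin to the convex hull of $\nabla f_1(x),\ldots,\nabla f_p(x)$. The point $x$ is Pareto critical if $\sigma(x)=0$.
\end{definition}

\begin{definition}[Runs and accepted steps \cite{G}]
A run with parameter $M$ is a sequence with $x^{j+1}=x^j+d_M(x^j)$. The step from $x$ is accepted if
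\[
\max_i f_i(x+d_M(x))\le\min_d\Big(\max_i\{f_i(x)+\mathcal T_{f_i}(x,d)\}+\tfrac M6\|d\|^3\Big).
\]
\end{definition}

A run of accepted steps with $M\le 2L$ is a run of \cite[Algorithm 1]{G} with $L_0=M$ and without the termination step. If $f_1(x)=\cdots=f_p(x)$, acceptance means that
\begin{equation}\label{test}
f_i(x+d_M(x))\le f_i(x)+\beta_M(x)\quad\text{for all }i.
\end{equation}

\begin{framed}
\noindent The standing assumptions on \eqref{vop} and on the initial point $x^0$ are the following.
\begin{enumerate}[(i)]
\item Each $f_i$ is twice differentiable, and $\nabla^2f_i$ is $L$-Lipschitz on $\R^n$.
\item $f_i(x^0)-\inf f_i\le\Delta<\infty$ for each $i$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{taylor}
If $\nabla^2\varphi$ is $L$-Lipschitz, then
\begin{equation}\label{tay}
\varphi(x+d)-\varphi(x)\le\mathcal T_\varphi(x,d)+\tfrac L6\|d\|^3 .
\end{equation}
If $\varphi\in C^3$ and $D^3\varphi(x)[u]^3\le L$ for all $x$ and all unit $u$, then $\nabla^2\varphi$ is $L$-Lipschitz. In this case, equality in \eqref{tay} with $d\ne0$ implies $D^3\varphi(x)[d/\|d\|]^3=L$.
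\end{lemma}
\begin{proof}
The inequality and its equality case follow from the integral form of the Taylor remainder. The Lipschitz bound follows from Banach's theorem \cite{B} that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.
\end{proof}

\begin{lemma}\label{cut}
Let $\nabla^2\varphi$ be $L'$-Lipschitz and $L>L'$. Then, on any given ball, $\varphi$ agrees with a coercive function whose Hessian is $L$-Lipschitz.
\end{lemma}
\begin{proof}
Take $\varphi(x)\chi(\tau\log(1+\|x\|^2))+\tau\max\{0,\|x\|-1/\tau\}^3$ with $\tau>0$ small. For $l=1,2,3$, the $l$-th derivative of the cut-off factor is $O(\tau(1+\|x\|)^{-l})$, and the derivative of $\varphi$ of order $3-l$ is $O((1+\|x\|)^l)$. So the third derivative of the new function has norm at most $L'+O(\tau)$ almost everywhere.
\end{proof}

\section{Cubic Regularization at and above the Threshold}\label{sec3}
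We begin with the upper bound. The usual estimate $\sigma(x+d)=O(L\|d\|^2)$ is wasteful for long unproductive steps. We refine it by the classical fact that a non-negative smooth function has a small gradient wherever its value is small.

\begin{lemma}\label{step}
Let $L\le M\le2L$ and $f_i(x)\le f_i(x^0)$ for all $i$. Put $d:=d_M(x)$, $r:=\|d\|$, and $D:=\max_i\{f_i(x)-f_i(x+d)\}$. Then
\[
f_i(x)-f_i(x+d)\ge\tfrac{M-L}6r^3\ \text{ for all } i,\qquad Mr^3\le12\Delta,\qquad\sigma(x+d)^2\le12LrD.
\]
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{tay} and $\beta:=\beta_M(x)\le0$. By the optimality condition for a maximum of smooth functions, there is a convex combination $\varphi$ of the objectives such that $\mu(y):=\mathcal T_\varphi(x,y)+\frac M6\|y\|^3$ satisfies $\mu(d)=\beta$ and $\nabla\mu(d)=0$. If $r=0$, then $\sigma(x)=0$. So let $r>0$.

Eliminating the Hessian term from $\mu(d)=\beta$ and $\la\nabla\mu(d),d\ra=0$, we get $\la\nabla\varphi(x),d\ra=2\beta+\frac M6r^3$. Hence, $\mu(-d)=-3\beta-\frac M3r^3$. By \eqref{tay}, $\mu\ge-\Delta$ everywhere. Therefore, $\frac M3r^3\le\Delta-3\beta\le4\Delta$.

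Next, put $E(y):=\mu(y)+\varphi(x)-\varphi(x+y)\ge0$. We have
\[
E(d)\le D,\quad \nabla E(d)=-\nabla\varphi(x+d),\quad \nabla E(0)=0,\quad\|\nabla^2E(y)\|\le3L\|y\|.
\]
Thus, $\|\nabla E(d)\|\le\frac32Lr^2$. The point $y:=d-\nabla E(d)/(6Lr)$ lies in the ball $\|y\|\le 2r$, on which $\|\nabla^2E\|\le6Lr$. Hence, $0\le E(y)\le D-\|\nabla\varphi(x+d)\|^2/(12Lr)$.
\end{proof}

\begin{theorem}\label{upper}
Let $p\ge1$ and $M=(1+\delta)L$ with $0\le\delta\le1$. Under \textup{(i)} and \textup{(ii)}, every run satisfies
\[
\min_{1\le j\le k}\sigma(x^j)\le\frac{6L^{1/3}(p\Delta)^{2/3}}{k^{1/2}(1+\delta k)^{1/6}}\quad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
No objective increases, and the sum of the objectives decreases by at most $p\Delta$. So one of the first $k$ steps has $D\le p\Delta/k$. For this step, Lemma \ref{step} gives $(1+\delta k)Lr^3\le12\Delta+6p\Delta\le18p\Delta$. Insert both bounds in $\sigma^2\le12LrD$, and note that $12\cdot18^{1/3}<36$.
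\end{proof}

To show that this bound is attained, we need three lemmas. The first constructs a bounded function for which \eqref{tay} is an equality along every edge of an infinite staircase. The second builds three objectives whose model ties between staying at a vertex and moving to the next one. The third breaks the tie while keeping the iterates non-critical. Advancing one coordinate at a time is familiar from the chains in \cite{CDHS}, and prescribing derivatives at the iterates from \cite{CGT}. In those works, the Lipschitz constant matters only up to a factor, whereas here it must be exact.

In $\R^N$, index the unit vectors $e_j$ by $j\in\mathbb Z$ modulo $N$, and define the staircase by
\[
z^0:=0,\qquad z^j:=z^{j-1}+e_j\quad(j\in\mathbb Z).
\]
Then $z^{j+N}=z^j+\one$, $\la\one,z^j\ra=j$, and $\|z^i-z^j\|^2\ge|i-j|$. A function is called \emph{periodic} if it is invariant under the translation by $\one$.

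\begin{lemma}\label{stair}
There exist $N\ge3$ and a bounded periodic $g\in C^\infty(\R^N)$, supported within a bounded distance of the line $\R\one$, with the following properties.
\begin{enumerate}[\upshape(a)]
\item $g(z^{j-1}+te_j)=\frac16t(t-1)(t-\frac12)$ for all $j$ and $t\in[-1,2]$.
\item $D^3g(x)[u]^3\le1$ for all $x$ and all unit $u$. Equality implies that $u=e_j$ and $x\in z^{j-1}+\R e_j$ for some $j$.
\item $g(z^j+s\one)\ge0$ for all $j$ and $s$, and $g(z^j+s\one)\ge s^2$ for small $|s|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1 (Construction).} Choose $\phi\in C_c^\infty(\R)$ with $\phi(t)=\frac16t(t-1)(t-\frac12)$ on $[-1,2]$ and $-\frac12\le\phi'''\le1$. To obtain it, let $\phi'''$ fall from $1$ to $0$ outside $[-1,2]$, and truncate the two quadratic tails. Let $I$ be a compact interval containing the support of $\phi$. Let $\theta$ and $\vartheta\ge0$ be truncations of $t(t-1)/12$ and $\Gamma(t-1)^2$ that agree with these polynomials on $I$ and satisfy $|\theta'''|\le\frac1{100}$ and $|\vartheta'''|\le\frac14$. The constant $\Gamma>0$ is fixed in Step 3 and depends only on $\chi,\phi,\theta$. Let $[-T,T]$ contain the supports of $\phi,\theta,\vartheta$.

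Let $R\ge(T+1)^2$ be a large integer and $N:=2000R$. The numbers
\[
c_i:=1-\frac{6(R+3)}{R^2-1}\Big(i-\frac{R+1}2\Big),\qquad 1\le i\le R,
\]
satisfy $|c_i|\le5$, $\sum c_i=R$, and $\sum(i+1)c_i=0$. Consider vectors $\eta=(\eta_i)$ indexed by $-N/2<i\le N/2$, $i\ne0$. Let $\eta^+$ and $\eta^-$ be the parts with positive and negative indices, and put
\[
a^\pm(\eta):=\sum_{i=1}^Rc_i\eta_{\pm i}\eta_{\pm(i+1)},\qquad
W(\eta):=\big(\tfrac14\|\eta^+\|^2-a^+(\eta)\big)-\big(\tfrac14\|\eta^-\|^2-a^-(\eta)\big).
\]
Define $G:=G^0+G^1$ by
\begin{align*}
G^0(t,\eta)&:=\chi(\|\eta\|^2)\big[\phi(t)(1-\tfrac14\|\eta\|^2)+\theta(t)W(\eta)\big],\\
G^1(t,\eta)&:=\vartheta(t)\,\big(1-\chi(4\|\eta^+\|^2)\big)\,\chi(\|\eta\|^2/32).
\end{align*}
The support of $G$ lies in $\{|t|\le T,\ \|\eta\|\le12\}$. The quadratic forms $\|\eta^\pm\|^2$ and $a^\pm$ have norm at most $5$. Hence, the derivatives of $G$ up to order five are bounded independently of $R$. In this proof, $C$ and the $O$-symbols do not depend on $R$.

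For each $j$, define the local coordinates $(t_j,\eta^j)$ of $x$ by $x=z^{j-1}+t_je_j+\sqrt R\sum_i\eta^j_ie_{j+i}$. Put
\[
g(x):=\sum_{j\in\mathbb Z}G(t_j,\eta^j),
\]
and split $g=g^0+g^1$ accordingly. Only indices in $J(x):=\{j:|t_j|\le T,\ \|\eta^j\|\le12\}$ contribute near $x$. For these, $\|x-z^{j-1}\|\le13\sqrt R$. So any two of them differ by at most $676R<N/2$. In particular, they are distinct modulo $N$, and $|J(x)|\le677R$. Thus, $g$ is smooth, bounded, periodic, and supported as stated.

\medskip\noindent\emph{Step 2 (Behavior on the edges).} Let $x=z^{k-1}+te_k$ with $|t|\le T$, and let $0<|j-k|<N/2$.
\begin{itemize}
\item If $j<k$, then $t_j=1$, and $\sqrt R\,\eta^j$ has the entries $1,\ldots,1,t$ at the indices $1,\ldots,k-j$.
\item If $j>k$, then $t_j=0$, and $\sqrt R\,\eta^j$ has the entries $-1,\ldots,-1,t-1$ at the indices $-1,\ldots,k-j$.
\end{itemize}
All other entries vanish. We have $\phi'(0)=\phi'(1)=\theta'(1)=-\theta'(0)=\frac1{12}$. Therefore,
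\begin{equation}\label{edge}
G(t_j,\cdot)\text{ vanishes near }\eta^j,\qquad\partial_tG(t_j,\eta^j)=\tfrac1{12}\big(1-a^\pm(\eta^j)\big),
\end{equation}
with the sign of $k-j$. The factor $\chi(\|\eta^j\|^2)$ has been omitted because it equals $1$ if $|j-k|\le R+1$, while $a^\pm(\eta^j)=1$ otherwise. Note that the last expression in \eqref{edge} is \emph{affine} in $t$. As $k\in J(x)$ and $G(t,0)=\phi(t)$, property (a) follows. Also, $D_\eta G(t,0)=0$ for all $t$.

\medskip\noindent\emph{Step 3 (Proof of \textup{(c)}).} At $z^k$, the terms of $g^1$ have zero gradient. For $m\ge0$, Step 2 shows that the terms $j=k-m$ and $j=k+1+m$ of $g^0$ have the gradient $\frac1{12R}\big(\sum_{i\ge m}c_i\big)e_j$. Hence,
\[
\la\nabla g^0(z^k),\one\ra=\frac1{6R}\sum_{i=1}^R(i+1)c_i=0.
\]
For unit $u$, we have $|D^2g^0(x)[u]^2|\le C\sum_{j\in J(x)}(u_j^2+1/R)\le C_0$, where $C_0\ge1$ depends on neither $R$ nor $\Gamma$. Set $\Gamma:=200C_0$.

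By periodicity, it suffices to consider $x=z^k+s\one$ with $|s|\le\frac12$. Its distance from $\mathbb Z^N$ is $|s|\sqrt N$. If this exceeds $3\sqrt R$, then $g^0(x)=0$, and so $g(x)\ge0$. Otherwise, each $j$ with $16R\le k-j\le25R$ has $t_j=1+s$, $\|(\eta^j)^+\|\ge4-3$, and $\|\eta^j\|\le5+3$. Each such $j$ contributes $\Gamma s^2$ to $g^1(x)$. Therefore,
\[
g(x)\ge-\tfrac12C_0Ns^2+9R\Gamma s^2=800C_0Rs^2\ge s^2.
\]

\medskip\noindent\emph{Step 4 (Proof of \textup{(b)}).} Fix a unit vector $u$ and a point $x$ with $J:=J(x)\ne\emptyset$. Let $u^{(j)}:=(u_{j+i})_{i\neq0}$. Then
\[
D^3g(x)[u]^3=\sum_{j\in J}\sum_{l=0}^3S_{jl},\qquad
S_{jl}:=\binom3lR^{-l/2}u_j^{3-l}\,\partial_t^{3-l}D_\eta^lG(t_j,\eta^j)[u^{(j)}]^l .
\]
Put $B_j:=\partial_t^3G(t_j,\eta^j)$. If $t_j\in I$, then $B_j=\phi'''(t_j)\chi(\|\eta^j\|^2)(1-\frac14\|\eta^j\|^2)$. Otherwise, $|B_j|\le\frac{21}{100}+\frac14<\frac12$, since $|W|\le21$ for $\|\eta\|\le2$. In both cases,
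\[
B_j\ge-\tfrac12\quad\text{and}\quad|B_j|\le1-\|\eta^j\|^2/300.
\]
Choose $k\in J$ that maximizes $|B_ku_k|$, and put $\rho^2:=\|\eta^k\|^2+\|u^{(k)}\|^2$. Then
\begin{equation}\label{main}
\sum_{j\in J}S_{j0}\le|B_ku_k|\le\Big(1-\frac{\|\eta^k\|^2}{300}\Big)\Big(1-\frac{\|u^{(k)}\|^2}2\Big)\le1-\frac{\rho^2}{300}.
\end{equation}
We show that the remaining terms sum to $O(R^{-1/2}\rho^2)$. For $j=k$, this follows from $\|u^{(k)}\|\le\min\{1,\rho\}$, $\|\eta^k\|\le\rho$, and $D_\eta G(t,0)=0$.

For $j\ne k$, let $(t_j^*,\eta_*^j)$ be the local coordinates of $x^*:=z^{k-1}+t_ke_k$. Since $\|x-x^*\|\le\rho\sqrt R$, we have $\|\eta^j-\eta^j_*\|\le\rho$. Moreover, the numbers $\omega_j:=|t_j-t_j^*|+\rho$ satisfy $\sum_{j\in J\setminus\{k\}}\omega_j^2\le CR\rho^2$. As the expression in \eqref{edge} is affine along the edge,
\[
\partial_tD_\eta^lG(t_j^*,\eta_*^j)[e_k^{(j)}]^l=0\quad\text{for }l=2,3.
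\]
Since $\|u-u_ke_k\|\le\rho$, it follows that
\[
\partial_tD_\eta^2G(t_j,\eta^j)[u^{(j)}]^2=O(\omega_j),\qquad
\partial_tD_\eta^3G(t_j^*,\eta^j)[u^{(j)}]^3=O(\rho).
\]
Further, $D_\eta^3G(t_j^*,\eta^j)=O(\rho^2)$, because $G(t_j^*,\cdot)$ vanishes near $\eta_*^j$. A Taylor expansion in $t$ about $t_j^*$ now gives $D^3_\eta G(t_j,\eta^j)[u^{(j)}]^3=O(\omega_j^2)$. Altogether,
\[
|S_{j1}|+|S_{j2}|+|S_{j3}|\le C\big(R^{-1/2}u_j^2+R^{-1}|u_j|\omega_j+R^{-3/2}\omega_j^2\big)\le 2CR^{-1/2}\big(u_j^2+\omega_j^2/R\big).
\]
The sum of these bounds over $j\in J\setminus\{k\}$ is $O(R^{-1/2}\rho^2)$, as claimed.

For large $R$, \eqref{main} therefore gives $D^3g(x)[u]^3\le1-\rho^2/600$. If the left side equals $1$, then $\rho=0$. So $x=x^*$, $u=\pm e_k$, and $B_ku_k=1$. As $B_k\ge-\frac12$, we get $u=e_k$.
\end{proof}

Next, we add quadratic functions to $g$. They leave the third derivative unchanged, and three of them suffice to single out the vertices.

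\begin{lemma}\label{three}
There exist bounded, smooth, periodic functions $F_1^\kappa,F_2^\kappa,F_3^\kappa$ on $\R^N$ that depend affinely on $\kappa\in[0,1]$, vanish at every $z^j$, and have $1$-Lipschitz Hessians, such that the models
\[
m_j^\kappa(d):=\max_i\mathcal T_{F_i^\kappa}(z^{j-1},d)+\tfrac16\|d\|^3
\]
have the following properties.
\begin{enumerate}[\upshape(a)]
\item $m_j^\kappa(e_j)=0$, and $m_j^0(d)>0$ for all $d\notin\{0,e_j\}$.
\item There is $c>0$ such that, whenever $\kappa\le c$ and $\|d-e_j\|\le c$,
\[
m_j^\kappa(d)\ge c\|d-e_j\|^2-\kappa\la e_j-\one/N,\,d-e_j\ra.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $e_2,\ldots,e_N,\one$ form a basis. So there are affine functions $b_1,\ldots,b_N$ with $\sum b_i=1$ such that, for $1\le j\le N$, the function $b_i$ equals $1$ on $z^j+\R\one$ if $i=j$ and $0$ otherwise. Let $Z$ be the union of these $N$ lines, $b:=(b_i)$, and $\bar\alpha:=\sum ib_i$.

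By Lemma \ref{stair}(c), the vectors $h_j:=\nabla g(z^j)+\kappa(e_j-\one/N)$ are orthogonal to $\one$. For $\alpha,\alpha'\in\R$ and a large constant $\Lambda$, define the quadratic functions
\begin{align*}
P_\alpha&:=\sum_{1\le i\ne j\le N}\la h_j,z^i-z^j\ra\frac{\alpha-i}{j-i}\,b_ib_j,\\
Q_{\alpha,\alpha'}&:=-P_\alpha+\Lambda\Big[\sum_ii^2b_i^2-\bar\alpha^2-2\alpha\Big(\sum_iib_i^2-\bar\alpha\Big)+\alpha'(\|b\|^2-1)\Big],
\end{align*}
where the first sum is over ordered pairs. Both functions vanish on $Z$, and $Q_{\alpha,\alpha'}$ is affine in $(\alpha,\alpha')$. Differentiation along $z^i-z^j$ and $\one$ shows that $\nabla P_j(z^j)=h_j$. Substituting $(\alpha,\alpha')=(\bar\alpha(x),\bar\alpha(x)^2)$ gives
\[
Q_{\bar\alpha,\bar\alpha^2}=-P_{\bar\alpha}+\Lambda V,\qquad V:=\sum_i\big((i-\bar\alpha)b_i\big)^2 .
\]
The zero set of $V$ is $Z$. For $i\ne j$, the gradient of $(i-\bar\alpha)b_i$ at $z^j$ is $(i-j)\nabla b_i$. So $\nabla^2V(z^j)$ is positive semidefinite with kernel $\R\one$.

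The function $\Phi^\kappa:=g-P_{\bar\alpha}+\Lambda V$ satisfies
\begin{equation}\label{phi}
\Phi^\kappa(z^j)=0,\qquad\nabla\Phi^\kappa(z^j)=-\kappa(e_j-\one/N).
\end{equation}
Along $\one$, the second derivative of $g-P_{\bar\alpha}$ at $z^j$ is positive by Lemma \ref{stair}(c). Hence, $\nabla^2\Phi^0(z^j)$ is positive definite for large $\Lambda$. Fix open neighborhoods of the vertices on which $\Phi^0>0$ except at the vertices. This remains true when $\Lambda$ increases.

Now let $\kappa=0$ and $x=z^{j-1}+d$. By periodicity, only $N$ values of $j$ matter. Put $\mu_j(d):=\mathcal T_g(z^{j-1},d)+\frac16\|d\|^3$, so that $\mu_j(d)\ge g(x)$ and $\mu_j(e_j)=0$. If $x\in Z$, then $\mu_j(d)\ge g(x)\ge0$. Suppose also that $\mu_j(d)=0$ and $d\ne0$. By Lemmas \ref{taylor} and \ref{stair}(b), $d=te_j$ or $d=te_{j-1}$ with $t>0$. The vector $b(x)$ then has the entries $1-t,t$ or $-t,1+t$, respectively. So $x\in Z$ forces $d=e_j$.

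Consider the points $x$ outside the fixed neighborhoods of $z^{j-1}$ and $z^j$ at which $\|b\|\le2$ and $\mu_j-P_{\bar\alpha}\le0$. They form a compact set, since $\mu_j$ is coercive. By the last paragraph, this set misses $Z$, and so $V$ has a positive minimum on it. After increasing $\Lambda$, we obtain
\[
\mu_j(d)+Q_{\bar\alpha,\bar\alpha^2}(x)>0\quad\text{if }\|b(x)\|\le2\text{ and }d\notin\{0,e_j\}.
\]
As $\mu_j\ge\inf g$ and $Q_{0,0}=O(\|b\|^2)$, there is also a number $\alpha'_0$ with
\[
\mu_j(d)+Q_{0,\alpha_0'}(x)>0\quad\text{if }\|b(x)\|\ge2.
\]

Choose a triangle in the $(\alpha,\alpha')$-plane that contains $(0,\alpha'_0)$ and all pairs $(\bar\alpha,\bar\alpha^2)$ with $\|b\|\le2$. For each $\kappa$, let $Q_1,Q_2,Q_3$ correspond to its corners. Then $\max_iQ_i\ge Q_{\alpha,\alpha'}$ for every point of the triangle. The $Q_i$ are quadratic functions of the projection of $x$ on $\one^\perp$. Truncate them in this variable, far outside the support of $g$, and add them to $g$ to get $F_i^\kappa$. The third derivatives of the two summands have disjoint supports and norms at most $1$. Finally, $m_j^\kappa(d)=\mu_j(d)+\max_iQ_i(x)$, which gives (a). Near $e_j$, we have $m_j^\kappa(d)\ge\Phi^\kappa(x)$. So (b) follows from \eqref{phi} and Taylor's formula.
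\end{proof}

\begin{lemma}\label{drift}
Let $F^\kappa=(F_i^\kappa)$ be a finite family with the properties in Lemma \ref{three}, for any $N\ge1$, except that its Hessians are $L_F$-Lipschitz. There exist $\varepsilon_0\in(0,1]$ and $C$ such that the following holds for all $k\ge1$, $0<\varepsilon\le\varepsilon_0$, and $1\le M\le1+\varepsilon^2/30$. Some problem on $\R^{N+1}$, with as many objectives as $F^\kappa$, satisfies \textup{(i)} and \textup{(ii)} with
\[
L=L_F+\varepsilon^2/100,\qquad\Delta=C(1+k\varepsilon^2).
\]
The first $k$ steps of its run are unique, are accepted, and strictly decrease every objective. Moreover, $\sigma(x^j)\ge\varepsilon/2$ for $0\le j\le k$.
\end{lemma}
\begin{proof}
Put
\[
r:=\sqrt{1+\varepsilon^2},\qquad\nu:=\frac{Mr\varepsilon}2,\qquad\kappa:=\frac{Mr-1}2,\qquad\gamma:=\varepsilon\nu+\frac\kappa N.
\]
For small $\varepsilon$, we have $\nu\ge\varepsilon/2$, $\nu^2/2\le\varepsilon^2/7$, $0\le\kappa\le\varepsilon^2$, and $\varepsilon^2/2\le\gamma\le\varepsilon^2$. Let $\Psi(t):=t\,\chi(t^2/(k+k_0)^2)$, where the constant $k_0\ge1$ is so large that $|\Psi'''|\le N^{-3/2}/100$. Define
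\[
f_i(y,v):=F_i^\kappa(y)+\tfrac12\big(v-\varepsilon\la\one,y\ra\big)^2-\gamma\Psi(\la\one,y\ra),\qquad x^j:=(z^j,\varepsilon j-\nu).
\]
The stated values of $L$ and $\Delta$ are valid for this $f$. For $0\le j\le k$ and every $i$, we have $f_i(x^j)=\nu^2/2-\gamma j$ and $\partial_vf_i(x^j)=-\nu$. So $\sigma(x^j)\ge\nu$.

It remains to identify the steps. For $1\le j\le k$ and $t:=\la\one,d\ra$, the model at $x^{j-1}$ is
\[
q(d,w)=m_j^\kappa(d)+H(d,w)+\tfrac12(w-\varepsilon t-\nu)^2-\tfrac12\nu^2-\gamma t,
\]
where $H(d,w):=\frac M6\|(d,w)\|^3-\frac16\|d\|^3\ge0$. For small $\varepsilon$,
\begin{equation}\label{jump}
-\gamma\le q(e_j,\varepsilon)=\frac{Mr^3-1}6-\gamma\le\Big(\frac1{180}+\frac14-\frac12\Big)\varepsilon^2+O(\varepsilon^4)\le-\frac{\varepsilon^2}5 .
\end{equation}
Since $|m_j^\kappa(d)-m_j^0(d)|\le C\kappa(\|d\|+\|d\|^2)$, every global minimizer of $q$ satisfies
\[
m_j^0(d)+\tfrac12(w-\varepsilon t-\nu)^2+\varepsilon^2/20\le C\varepsilon^2(\|d\|+\|d\|^2).
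\]
Thus, $\|d\|$ is bounded away from zero. It is also bounded above, as $m_j^0$ grows cubically. Hence, $m_j^0(d)=O(\varepsilon^2)$ and $w=O(\varepsilon)$. By Lemma \ref{three}(a), the minimizers tend to $(e_j,0)$ as $\varepsilon\to0$. The convergence is uniform in $M$, $k$ and, by periodicity, $j$.

Let $\underline q$ be obtained from $q$ by replacing $m_j^\kappa$ with its lower bound in Lemma \ref{three}(b). Then $\underline q\le q$ near $(e_j,0)$, with equality at $(e_j,\varepsilon)$. At the latter point,
\[
\nabla_d\underline q=-\kappa(e_j-\one/N)+\kappa e_j+\varepsilon\nu\one-\gamma\one=0,\qquad\partial_w\underline q=\tfrac M2r\varepsilon-\nu=0.
\]
For $\varepsilon=0$, the Hessian of $\underline q$ at $(e_j,0)$ is $\mathrm{diag}(2cI_N,\frac32)$. So $\underline q$ is strictly convex on a fixed ball about $(e_j,0)$ for all small $\varepsilon$. Therefore, $(e_j,\varepsilon)=x^j-x^{j-1}$ is the unique global minimizer of $q$. The step is accepted by \eqref{test} and \eqref{jump}.
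\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $p\ge3$, $n\ge n_0$, $L,\Delta>0$, $0\le\delta\le1$, and $k\ge1$. Then there exist $f$ and $x^0$ satisfying \textup{(i)} and \textup{(ii)} for which the run with $M=(1+\delta)L$ has
\[
\min_{0\le j\le k}\sigma(x^j)\ge\frac{c\,L^{1/3}\Delta^{2/3}}{k^{1/2}(1+\delta k)^{1/6}}.
\]
Its first $k$ steps are unique, are accepted, and strictly decrease every objective.
\end{theorem}
\begin{proof}
Repeating an objective or adding unused variables does not change a run. The scalings $f\mapsto af(\cdot/b)$ with $a,b>0$ map runs to runs, preserve $M/L$ and $\sigma/(L^{1/3}\Delta^{2/3})$, and reach every pair $(L,\Delta)$. So it suffices to bound the latter ratio for one problem.

Suppose that $100\delta\le\varepsilon_0^2$. Apply Lemmas \ref{three} and \ref{drift} with $\varepsilon^2:=\max\{100\delta,\varepsilon_0^2/k\}$. This is allowed because $M=(1+\delta)(1+\varepsilon^2/100)\le1+\varepsilon^2/30$. As $k\varepsilon^2\ge\varepsilon_0^2$, we have $\Delta=O(k\varepsilon^2)$. Hence, the ratio is at least a constant times $\varepsilon^{-1/3}k^{-2/3}$. Since $\varepsilon^2\le100(1+\delta k)/k$, the claim follows.

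If $100\delta>\varepsilon_0^2$, a ratio of order $k^{-2/3}$ is enough. Take one variable, $L=1$, $x^0=0$, and $f_i=-\Psi$ for all $i$, with $\Psi$ as in the last proof. The first $k$ steps equal $\sqrt{2/M}$ and stay where $f_i(x)=-x$. So they are accepted, $\sigma(x^j)=1$, and $\Delta=O(k)$.
\end{proof}

If only acceptance is required, and $M$ may be a fixed fraction of $L$, the slow rate already occurs in the plane with two objectives.

\begin{corollary}\label{two}
Let $p=n=2$. There are absolute constants $c,\tau\in(0,1)$ such that, for all $L,\Delta>0$ and $k\ge1$, some problem satisfying \textup{(i)} and \textup{(ii)} has $k$ unique accepted steps with $M=\tau L$ and $\min_{0\le j\le k}\sigma(x^j)\ge cL^{1/3}\Delta^{2/3}k^{-1/2}$.
\end{corollary}
\begin{proof}
Take $N=1$. Let $F_1,F_2$ be smooth $1$-periodic functions, independent of $\kappa$, that agree near $0$ with $\frac16t(t-1)(t-\frac12)\pm t(t-1)$. The model at each integer is
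\begin{equation}\label{tie}
m(d)=\tfrac1{12}d-\tfrac14d^2+\tfrac16|d|^3+|d(d-1)|\ge\tfrac34|d(d-1)|,
\end{equation}
and $m(1)=0$. So (a) and (b) of Lemma \ref{three} hold. Apply Lemma \ref{drift} with $M=1$ and $\varepsilon^2=\varepsilon_0^2/k$, enlarge $L$ to $L_F+1$, and rescale.
\end{proof}

\begin{remark}
Theorem 3.4 of \cite{G} asserts that, along accepted steps, the least value of $\min_i\|\nabla f_i(x^j)\|$ is $O(k^{-2/3})$. After subtracting $f(x^0)$, its constant is controlled by $L$, $L_0$, $\Delta$, and $p$. Since $\sigma\le\min_i\|\nabla f_i\|$, Theorem \ref{lower} and Corollary \ref{two} exclude such a bound, even for the weaker measure $\sigma$. The gap in the argument is the inequality $\beta_M\le-\frac M{12}\|d_M\|^3$. In \eqref{tie}, $d=1$ is a global minimizer with value zero.
\end{remark}

\section{Examples below the Threshold}\label{sec4}
For one objective, full steps with a fixed $M>2L/3$ drive the gradient to zero. The first example shows that, for two objectives, no fixed $M<L$ guarantees this.

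\begin{theorem}\label{cycle}
For all $0<M<L$, there exist a map $f:\R^3\to\R^2$ with coercive components and $L$-Lipschitz Hessians, and a point $x^0$, such that the run with parameter $M$ is unique, has period four, and contains no Pareto critical point.
\end{theorem}
\begin{proof}
By scaling, assume that $M<2/\sqrt3<L$. Write $M=2(1-\tau)/\sqrt3$ with $0<\tau<1$, and put
\[
f_{1,2}(x):=x_1x_2x_3+\psi(x)\pm Ax_2x_3,\qquad\psi(x):=\tau\big(x_1^2+\tfrac12x_2^2+\tfrac12x_3^2\big).
\]
As $6u_1u_2u_3\le2/\sqrt3$ on the unit sphere, the Hessians are $2/\sqrt3$-Lipschitz. Take $x^0:=(-\frac12,1,0)$ and $y:=x^0+d$. The model is $S(d)+A|y_2y_3|$, where
\[
S(d):=\psi(y)-\tfrac34\tau+y_1y_2y_3-d_1d_2d_3+(1-\tau)\big(\|d\|^2/3\big)^{3/2}.
\]
If $y_3=0$, then $S(d)\ge-\frac34\tau$. If $y_2=0$, then $d_2=-1$, and the inequality $(s/3)^{3/2}\ge(s-1)/2$ gives
\[
S(d)\ge\tfrac12(d_1+d_3)^2+\tfrac\tau2(d_1-1)^2-\tau.
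\]
Thus, $d^*:=(1,-1,-1)$, with $S(d^*)=-\tau$, is the unique minimizer of $S$ subject to $y_2y_3=0$.

As $S$ is coercive, the minimizers of the model tend to $d^*$ when $A\to\infty$. Near $d^*$, we have $|y_3|\ge\frac12$. So setting $y_2$ to zero saves at least $A|y_2|/2$ and changes $S$ by $O(|y_2|)$. Hence, $d_M(x^0)=d^*$ for large $A$.

The orthogonal map $U(x):=(-x_1,x_3,-x_2)$ interchanges $f_1$ and $f_2$, and $x^0+d^*=Ux^0$. Therefore, $x^j=U^jx^0$, which has period four. At each iterate, $\partial_1f_1=\partial_1f_2=\pm\tau$, and so $\sigma(x^j)\ge\tau$. Lemma \ref{cut} makes the objectives coercive without changing the run.
\end{proof}

The steps of this cycle are not accepted. The next example uses only accepted steps. It satisfies the hypotheses of \cite[Theorem 3.5]{G}, namely $L_0\ge2L/3$ and a bounded level set, under which the connectedness question was posed.

\begin{theorem}\label{disc}
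Let $M=2L/3$. There exist a map $f:\R^2\to\R^2$ with coercive components and $L$-Lipschitz Hessians, and a point $x^0$, such that the run is unique and has exactly two limit points. Every step is accepted and strictly decreases both objectives.
\end{theorem}
\begin{proof}
By scaling, let $L=\frac98$ and $M=\frac34$. For a small $\tau>0$, consider
\[
K(s,v):=\tfrac18(4+s^2)^{3/2}-1+(8\tau v+4v^3)s+6v^2s^2.
\]
This function is strongly convex in $s$, and $K(-s,-v)=K(s,v)$. Its minimizer $s(v)$ and minimum value $K^*(v)$ are smooth, with
\[
s(v)=-\tfrac{32}3\tau v+O(v^3),\qquad K^*(v)=-\tfrac{128}3\tau^2v^2+O(v^4).
\]
Put $\zeta(v):=-(K^*(v)+\tau v^4)/16$ and
\begin{align*}
h(w,v)&:=\tau v^2(1-w^2)+v^4+\zeta(v)(1-w^2)^2,\\
f_{1,2}(w,v)&:=-\tfrac16|w|^3+h(w,v)\pm A(w^2-1).
\end{align*}

Let $0<v\le v_0$ with $v_0$ small. The model at $(1,v)$ has the form $S_v(d,s)+A|d(d+2)|$. Here, $S_v$ is coercive and locally Lipschitz, uniformly in $v$. Since $|d(d+2)|\ge\mathrm{dist}(d,\{0,-2\})$, every minimizer has $d\in\{0,-2\}$ when $A$ is large. A direct calculation gives
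\[
S_v(0,s)=4v^3s+6v^2s^2+\tfrac18|s|^3\ge-Cv^{9/2},\qquad S_v(-2,s)=K(s,v)+16\zeta(v).
\]
The minimum of the second expression is $-\tau v^4$. So, for small $v_0$, we have $\beta_M=-\tau v^4$, and the unique next iterate is $(-1,v')$ with $v':=v+s(v)\in(0,(1-\tau)v]$. Both objectives equal $v^4-\frac16$ at $(\pm1,v)$, and $v^4-v'^4\ge\tau v^4$. Hence, \eqref{test} holds. As $f$ is even in $w$, the run from $(1,v_0)$ has exactly the limit points $(1,0)$ and $(-1,0)$.

It remains to meet the global requirements. Write $h=v^2\pi(w)+h_4(w,v)$, where $\pi:=\tau(1-w^2)+\frac83\tau^2(1-w^2)^2$ and $h_4$ is $v^4$ times a smooth function. Replace $h$ by
\[
\chi(w^2)\big[\chi(v^2)v^2\pi(w)+\chi(v^2/v_0^2)h_4(w,v)\big].
\]
This changes nothing near the iterates. The two terms have third derivatives $O(\tau)$ and $O(v_0)$, respectively. Choosing first $\tau$ and then $v_0$ small makes the Lipschitz constant of the Hessians less than $\frac98$. Lemma \ref{cut} completes the proof.
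\end{proof}

\begin{remark}
For $M>L$, the inequality \eqref{tay} gives $\sum_j\|x^{j+1}-x^j\|^3<\infty$. A bounded sequence with vanishing steps has a connected set of limit points \cite{O}. So the answer is affirmative in that range.
\end{remark}

\section{Conclusion and Final Remarks}\label{sec5}
This paper has shown that $M=L$ is a threshold for the cubic regularized Newton method with a constant parameter and several objectives. Below it, full steps may cycle (Theorem \ref{cycle}). For $L\le M\le2L$, fixed $p\ge3$, and $n\ge n_0$, the worst-case rate has the exact order $k^{-1/2}(1+\delta k)^{-1/6}$ (Theorems \ref{upper} and \ref{lower}). So the scalar exponent $2/3$ takes over only after about $L/(M-L)$ iterations.

The acceptance test of \cite{G} restores neither the scalar rate (Corollary \ref{two}) nor the connectedness of the limit set (Theorem \ref{disc}). In these examples, the objectives have equal values at the iterates. Hence, the componentwise test \eqref{test} does not restore them either. A fixed margin above $L$, or a sufficient-decrease test as in \cite{GGM}, does restore the rate.

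A few questions are left for future research.
\begin{itemize}
\item For $p=2$ and $M\ge L$, only the upper bound is proved. We do not know whether it is attained as $\delta\to0$.
\item The dimension $n_0$ is large and has not been optimized. The least dimension in which the rate $k^{-1/2}$ occurs at $M=L$ is unknown.
\item The two bounds differ by the factor $p^{2/3}$, which matters when the number of objectives grows.
\end{itemize}

\end{document}
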